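# Necessary and Sufficient Conditions for Loss-Independent Incremental Passivity of Averaged DC/AC Inverters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The passivity certificate for Hybrid-Angle Control is independent of the network, but it relies on the inverter's own losses. This paper determines which modulation laws keep an inverter incrementally passive at both ports as those losses vanish. The setting is the averaged two-level model with any causal law of mild regularity, a prescribed DC voltage window, and no limit on currents or slew rates. A law qualifies exactly when it depends only on the ratio of AC current to DC voltage and satisfies one integral inequality. If the window extends to zero, the law must be memoryless and monotone. For a window of relative half-width $\epsilon$, the dynamic gain of a smooth state-space law is at most $\epsilon^{-2}-1$ times its instantaneous virtual resistance, and this bound is sharp. For balanced, unsaturated linear laws, a reflection-coefficient test is sufficient, and it is necessary up to the optimal factor $\pi/\sqrt3$. Two closed-form examples give a globally convergent network and a ripple-induced instability.

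**Index Terms:** Incremental Passivity, Inverter, Grid-Forming, Monotone Operator, Nonlinear Control

## I. Introduction

Inverters join AC and DC networks whose topology and loading are unknown when the controller is designed. Stability must therefore be certified one device at a time. Incremental passivity suits this purpose because it is preserved under interconnection and compares any two trajectories. It remains useful when unbalance, harmonics, or varying loads leave the grid without a known operating point.

Miller et al. [1] gave a network-independent passivity certificate at the DC and AC ports for the Hybrid-Angle Control (HAC) of [2]. Their proof compares an arbitrary trajectory with the setpoint trajectory. It absorbs the cross terms of the bridge into the filter resistance and the effective DC conductance, so the admissible DC-voltage gain vanishes with either one. This raises a converse question: *which modulation laws make the inverter incrementally passive without drawing on its losses?*

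Table I lists the closest large-signal results, all of which are sufficient conditions for particular laws. Sanders and Verghese [3] showed that the energy in the increment is a storage function under open-loop modulation. Passivity-based PI and PID laws add feedback about a given reference [4], [5]. Kosaraju et al. [6] work with time derivatives and introduce an integrating factor, which for the boost converter yields a current-to-voltage ratio. The obstructions to inverter passivity in [7], [8] concern linearized models.

**Table I. Large-signal passivity results for converters**

| Result | Laws covered | Comparison | Condition |
|---|---|---|---|
| Energy in the increment [3] | Open loop | Any two trajectories | Sufficient |
| Passivity-based control [4], [5] | PI, PID | Reference or equilibrium | Sufficient |
| Krasovskii passivity [6] | Input and output shaping | Time derivative | Sufficient |
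| HAC [1] | Half-angle law | Setpoint trajectory | Sufficient, needs losses |
| This paper | All laws in Definition 2.1 | Any two trajectories | Necessary and sufficient as losses vanish |

This paper answers the question for the averaged two-level inverter, with the DC voltage confined to a window and with unrestricted currents and slew rates. Theorem 3.2 classifies the admissible laws without assuming a controller structure or a form of storage function. Theorem 3.5 gives a sharp limit on the dynamics of smooth state-space laws. Theorem 3.7 gives a two-sided frequency-domain test, with optimal constants, for balanced linear laws.

Two ingredients come from monotone operator theory. The sufficiency of memoryless monotone ratio laws is the monotonicity of the homogenized map of Andersen and Ye [9], read as a circuit. The first necessity arguments use Minty's perturbation device [10]. To our knowledge, the classification and the sharp bounds are new.

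Section II introduces the model and the class of laws. Section III proves the passivity conditions. Section IV presents two examples, and Section V concludes the paper.

## II. Preliminaries

We identify $\mathbb R^2$ with $\mathbb C$, so that $a^\top b=\operatorname{Re}(a^*b)$. The norm of $L^2[0,T]$ is $\|\cdot\|_T$, and $p_\pm=\max(\pm p,0)$. A bar marks a second trajectory, and $\delta x=x-\bar x$.

### A. Inverter Model and Modulation Laws

Let $v$ be the DC voltage, $i$ the $\alpha\beta$ inductor current, $v_c$ the filter capacitor voltage, and $m$ the modulation. The model used in [1] is

$$
\begin{aligned}
C_{\rm dc}\dot v&=-G_{\rm dc}v+i_{\rm dc}-m^\top i,\\
C\dot v_c&=-Gv_c-i_\ell+i,\\
L\,di/dt&=-Ri-v_c+vm.
\end{aligned}\tag{1}
$$

Its state is $x=(v,v_c,i)$, its input is $u=(i_{\rm dc},-i_\ell)$, and its output is $y=(v,v_c)$. We take $L,C,C_{\rm dc}>0$ and call $R,G,G_{\rm dc}\ge0$ the *losses*. The proportional DC gain $\kappa$ of [1] is counted as part of $G_{\rm dc}$.

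The DC voltage lies in a window $(v_-,v_+)$ with $0\le v_-<v_+\le\infty$. Define

$$
q=\frac{v_-}{v_+}\in[0,1),\qquad \epsilon=\frac{1-q}{1+q}.
$$

A window of $\pm10\%$ has $\epsilon=0.1$.

Fix a precharge voltage $v_0$ in the window. Let $\mathcal V$ be the set of smooth signals that take values in the window and equal $v_0$ for $t\le0$. Let $\mathcal W$ be the space of smooth $\mathbb R^2$-valued signals that vanish for $t\le0$.

**Definition 2.1.** A **modulation law** is a causal map $m=\mathcal M[v,i]$ from $\mathcal V\times\mathcal W$ to locally Lipschitz signals on $[0,\infty)$ with two properties.

1. On each $[0,T]$, $m$ is uniformly bounded when $i$ is uniformly bounded and $v$ stays in a compact part of the window.
2. For all $v\in\mathcal V$, $i,\xi_1,\xi_2\in\mathcal W$ and $t\ge0$, the value $\mathcal M[v,i+s_1\xi_1+s_2\xi_2](t)$ is continuous in $(s_1,s_2)\in\mathbb R^2$.

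It is a **ratio law** if $\mathcal M[v,i]=\mathcal K[w]$ for some map $\mathcal K$, where $w=i/v$.

Laws may be nonlinear, saturated, infinite-dimensional, and driven by a clock. HAC and matching control [11], started from a fixed angle, are examples.

Each pair $(v,i)$ determines $m$, and then $v_c$ and $u$ through (1). We call the resulting trajectory a **run**. By causality, all runs have the same initial state.

### B. Incremental Passivity

**Definition 2.2.** The inverter is **incrementally passive** if $\int_0^T\delta u^\top\delta y\,dt\ge0$ for any two runs and every $T>0$.

This property follows from the existence of any nonnegative incremental storage function that vanishes on equal states. The necessary conditions below therefore apply to every such storage function. The energy in the increment is

$$
V(\delta x)=\tfrac12\big(C_{\rm dc}\delta v^2+C|\delta v_c|^2+L|\delta i|^2\big).
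$$

## III. Loss-Independent Incremental Passivity

### A. Classification of Modulation Laws

For two runs, put $w=i/v$, $\bar w=\bar i/\bar v$, and

$$
p=-\delta m^\top\delta w .
$$

The incremental power absorbed by the bridge is

$$
\delta v\,\delta(m^\top i)-\delta i^\top\delta(vm)=\delta m^\top(v\bar i-\bar vi)=v\bar v\,p .
$$

Hence (1) gives

$$
\delta u^\top\delta y=\dot V+G_{\rm dc}\delta v^2+G|\delta v_c|^2+R|\delta i|^2+v\bar v\,p.\tag{2}
$$

The first step removes the filter from the problem.

**Lemma 3.1.** *Let $G=0$. The inverter is incrementally passive if and only if, for any two runs and every $T>0$,*

$$
\int_0^T\big(G_{\rm dc}\delta v^2+R|\delta i|^2+v\bar v\,p\big)\,dt\ge0.\tag{3}
$$

*The equivalence also holds with the second run held fixed in both statements.*

*Proof.* Sufficiency follows from (2). For necessity, we modify the first run after time $T$ so that $V$ vanishes at time $T+\tau$, where $0<\tau\le1$.

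Let $\chi$ be smooth with values in $[0,1]$, equal to $1$ for $t\le T$ and to $0$ for $t\ge T+\tau/2$. Let $\beta$ be smooth and zero for $t\le T$, with $|\beta|\le\tau$, $\beta(T+\tau)=0$ and $\dot\beta(T+\tau)=1$. For $a\in\mathbb R^2$, replace $(v,i)$ by

$$
(\bar v+\chi\,\delta v,\ \ \bar i+\chi\,\delta i+\beta a).
$$

The run is unchanged on $[0,T]$. At time $T+\tau$, the new increments are $\delta v=0$, $\delta i=0$ and $\delta v_c=\bar v\,\delta m-La$.

By Definition 2.1 there is a $\Lambda>0$, independent of $\tau$, such that $|\bar v\,\delta m|\le\Lambda$ on $[0,T+1]$ whenever $\tau|a|\le1$. For $\tau\le L/\Lambda$, the continuous map $a\mapsto(\bar v\,\delta m)(T+\tau)/L$ sends the disc $|a|\le\Lambda/L$ into itself. Brouwer's theorem gives a fixed point, for which $V=0$ at time $T+\tau$.

By (2), the modified runs satisfy (3) on $[0,T+\tau]$. The integrand is bounded uniformly in $\tau$, so letting $\tau\to0$ proves (3). ∎

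The main result is the following classification.

**Theorem 3.2.** *For a modulation law $\mathcal M$, the following are equivalent.*

*(a) The inverter is incrementally passive for all $L,C,C_{\rm dc}>0$ and all losses.*

*(b) For one choice of $L,C,C_{\rm dc}$, it is incrementally passive with zero losses, or along a sequence of losses tending to zero.*

*(c) $\mathcal M$ is a ratio law, and for all $w,\bar w\in\mathcal W$ and $T>0$,*

$$
\int_0^Tp_-\,dt\ \le\ q^2\int_0^Tp_+\,dt.\tag{4}
$$

We call such a law **loss-independent**.

*Proof.* Clearly (a) implies (b).

Assume (b). For fixed $(v,i)$ and $(\bar v,\bar i)$, the integral of (2) is continuous in the losses. The lossless inverter is therefore incrementally passive, and Lemma 3.1 gives

$$
\int_0^Tv\bar v\,p\,dt\ge0\tag{5}
$$

for any two runs.

Take $v,\bar v\in\mathcal V$ and $w,\xi\in\mathcal W$. Applied to the runs $(v,v(w+s\xi))$ and $(\bar v,\bar vw)$, inequality (5) reads

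$$
-s\int_0^Tv\bar v\,\big(\mathcal M[v,vw+sv\xi]-\mathcal M[\bar v,\bar vw]\big)^\top\xi\,dt\ge0 .
$$

Divide by $|s|$ and let $s\to0$ from each side. Dominated convergence gives

$$
\int_0^Tv\bar v\,\big(\mathcal M[v,vw]-\mathcal M[\bar v,\bar vw]\big)^\top\xi\,dt=0 .
$$

Since $\mathcal W$ is dense in $L^2[0,T]$, we obtain $\mathcal M[v,vw]=\mathcal M[\bar v,\bar vw]$. Thus $\mathcal M$ is a ratio law.

Now $p$ depends only on $(w,\bar w)$, so the voltages in (5) can be chosen without changing it. Let $v_1<v_2$ lie in the window. Consider the function equal to $v_1$ where $p>0$ and to $v_2$ elsewhere. On $[0,T]$ it is a bounded almost-everywhere limit of members of $\mathcal V$. Using these as $v=\bar v$ gives $v_2^2\int p_-\le v_1^2\int p_+$. Letting $v_1\to v_-$ and $v_2\to v_+$ proves (4).

Finally, assume (c). If $q=0$, then $p\ge0$. If $q>0$, then $\int v\bar vp\ge v_-^2\int p_+-v_+^2\int p_-\ge0$. In both cases (5) holds, and (2) gives (a). ∎

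**Corollary 3.3.** *Let $q=0$. A modulation law is loss-independent if and only if, for $t>0$, it has the form*

$$
m(t)=F\big(t,\,i(t)/v(t)\big),\qquad \big(F(t,w)-F(t,\bar w)\big)^\top(w-\bar w)\le0\quad\forall w,\bar w\in\mathbb R^2.\tag{6}
$$

*For these laws, $V$ is a storage function for any two trajectories with positive DC voltages, whatever their initial states.*

*Proof.* Under (6) we have $p\ge0$, so sufficiency and the last claim follow from (2).

Conversely, (4) and continuity give $p(t)\ge0$ for every $t$. Suppose that $w(t)=\bar w(t)$ at some $t>0$, and let $d=\mathcal K[w](t)-\mathcal K[\bar w](t)$. Choose $\xi\in\mathcal W$ with $\xi(t)=d$. For $s>0$,

$$
\big(\mathcal K[w+s\xi](t)-\mathcal K[\bar w](t)\big)^\top d\le0 .
$$

Letting $s\to0$ gives $d=0$. Hence $m(t)$ depends only on $t$ and $w(t)$, and $p\ge0$ is the inequality in (6). ∎

**Remark 1.** With $q=1$, inequality (4) would be ordinary incremental passivity of the controller. With $q<1$, the controller may return at most the fraction $q^2$ of the incremental supply that it absorbs. The reason is that the network can charge the controller's memory at a low DC voltage and discharge it at a high one. Related strengthenings of passivity arise from physical losses in self-powered control [12].

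**Remark 2.** A controller may also measure $v_c$ or the port currents. These signals are expressed through $(v,i,m)$ by (1). If the resulting equations define a map as in Definition 2.1 on the lossless inverter, then that inverter is incrementally passive exactly when this map satisfies (c).

Positive losses allow only a limited departure from a ratio law. This remains true when passivity is required against a single reference trajectory, as in [1].

**Proposition 3.4.** *Let $G=0$, and suppose that the inequality of Definition 2.2 holds between every run and one fixed run $(\bar v,\bar i)$. Let $(v,i)$ satisfy $i/v=\bar i/\bar v$. Suppose that $\|\bar v(\mathcal M[v,i+\xi]-\mathcal M[v,i])\|_T\le r\|\xi\|_T$ for all $\xi\in\mathcal W$. Then*

$$
\|\bar v\,\delta m-2R\,\delta i\|_T^2\le4(R+r)\big(G_{\rm dc}\|\delta v\|_T^2+R\|\delta i\|_T^2\big).\tag{7}
$$

*Proof.* Apply (3) to $(v,i+s\xi)$ and $(\bar v,\bar i)$, whose ratios differ by $s\xi/v$. For all real $s$,

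$$
G_{\rm dc}\|\delta v\|_T^2+R\|\delta i\|_T^2-s\int_0^T(\bar v\,\delta m-2R\,\delta i)^\top\xi\,dt+s^2(R+r)\|\xi\|_T^2\ge0 .
$$

The discriminant is nonpositive, and density of $\mathcal W$ gives (7). ∎

**Remark 3.** HAC uses $m=\mu e^{j\theta}$ and $\dot\theta=\omega_0+\eta(v-v_0)-\gamma\sin((\theta-\theta_{\rm ref})/2)$ with $\dot\theta_{\rm ref}=\omega_0$, so $r=0$. At no load, a small constant $\delta v$ leads to $|\delta m|=2\mu\eta|\delta v|/\gamma$. Letting $T\to\infty$ in (7) gives $\mu v_0\eta/\gamma\le\sqrt{RG_{\rm dc}}$. The conditions of [1, Thm. 3.1] are feasible at no load whenever this holds strictly. Their dependence on the losses is therefore unavoidable, and the constant $4$ in (7) is optimal.

### B. A Sharp Limit on Controller Dynamics

When $q>0$, some memory is allowed. Consider a ratio law with a finite-dimensional realization

$$
\dot z=f(t,z,w),\qquad m=h(t,z,w),\qquad z(0)=z_0,\tag{8}
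$$

where $f$ and $h$ are $C^1$. Write its linearization along a run as $\xi\mapsto-(D(t)\xi+\mathcal H\xi)$. Here $D=-\partial h/\partial w$ is the instantaneous virtual impedance. The dynamic part $\mathcal H$ is a Volterra operator with bounded kernel, so it is compact on $L^2[0,T]$.

**Theorem 3.5.** *Let $G=0$ and let $R,G_{\rm dc}\ge0$ be arbitrary. Suppose that the inverter under (8) is incrementally passive. Along a run, let $r\ge0$ satisfy $(D+D^\top)/2\preceq rI$ on $[0,T]$, and put $\tilde R=R+r$. Then, for all $\xi\in L^2[0,T]$,*

$$
\|\mathcal H\xi\|_T\le\frac{2q}{1+q^2}\,\|\mathcal H\xi+2\tilde R\xi\|_T,\tag{9}
$$

$$
\|\mathcal H\xi\|_T\le(\epsilon^{-2}-1)\,\tilde R\,\|\xi\|_T.\tag{10}
$$

*Proof.* We may assume $\tilde R>0$, since the remaining case follows by letting $r\to0$.

Apply (3) to two runs with a common voltage $v$ and with ratios $w+s\xi$ and $w$. Divide by $s^2$ and let $s\to0$. The bound on $D$ gives

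$$
\int_0^T\rho\,\big(\tilde R|\xi|^2+\xi^\top\mathcal H\xi\big)\,dt\ge0\tag{11}
$$

with $\rho=v^2$. The operator $\mathcal H$ does not depend on $v$. Fix $\sigma\in(q,1)$. By scaling and approximation, (11) holds for all $\xi\in L^2[0,T]$ and all measurable $\rho$ with values in $[\sigma^2,1]$.

Let $\rho_k$ alternate between $\sigma^2$ and $1$ on intervals of length $1/k$. Its arithmetic mean is $\rho_{\rm a}=(1+\sigma^2)/2$, and its harmonic mean is $\rho_{\rm h}=2\sigma^2/(1+\sigma^2)$. Given $\xi$, put $n=\mathcal H\xi$ and define $\xi_k$ by

$$
n+2\tilde R\xi_k=\frac{\rho_{\rm h}}{\rho_k}\,(n+2\tilde R\xi).
$$

Then $\xi_k\to\xi$ weakly, so $\mathcal H\xi_k\to n$ in norm by compactness. Completing the square gives

$$
4\tilde R\rho_k\big(\tilde R|\xi_k|^2+\xi_k^\top n\big)=\frac{\rho_{\rm h}^2}{\rho_k}|n+2\tilde R\xi|^2-\rho_k|n|^2 .
$$

Insert $(\rho_k,\xi_k)$ in (11) and let $k\to\infty$. The result is $\rho_{\rm a}\|n\|_T^2\le\rho_{\rm h}\|n+2\tilde R\xi\|_T^2$, which gives (9) as $\sigma\to q$. Since $2q/(1+q^2)=(1-\epsilon^2)/(1+\epsilon^2)$, the triangle inequality gives (10). ∎

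Remark 4 below shows that (10) is sharp. Two consequences hold however narrow the window is.

**Corollary 3.6.**

*(a) A loss-independent law of the form $\dot z=f(t,z,v,i)$, $m=h(t,z,v)$, with $C^1$ data and fixed $z(0)$, is open loop.*

*(b) Let $G=0$. A linear ratio law whose proper rational transfer function has a pole on the imaginary axis is not incrementally passive for any $R$ and $G_{\rm dc}$.*

*Proof.* (a) By Theorem 3.2 the law equals $\mathcal K[w]=\mathcal M[v_0,v_0w]$, which has the form (8) with $D=0$. Inequality (10) with $R=r=0$ gives $\mathcal H=0$ along every run. Hence $\frac{d}{ds}\mathcal K[sw]=0$, and $\mathcal K[w]=\mathcal K[0]$.

(b) The gain of $\mathcal H$ on $[0,T]$ is unbounded as $T\to\infty$, which contradicts (10). ∎

Part (a) covers HAC and matching control. It also covers droop and oscillator laws in which the current enters only through the controller state. Part (b) excludes linear integral and resonant action on the ratio.

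### C. Linear Ratio Laws

Consider the balanced, unsaturated law

$$
m=m_0(t)-Kw,\tag{12}
$$

where $K(s)$ is proper and rational and starts from rest. Complex coefficients are allowed, so controllers designed in a rotating frame are included. At constant DC voltage, $K$ is an ordinary virtual impedance.

Suppose that $K$ is stable and $\operatorname{Re}K>0$ on $j\mathbb R\cup\{\infty\}$. Define its smallest peak reflection coefficient by

$$
g(K)=\min_{\operatorname{Re}c>0}\ \sup_\omega|\Gamma_c(j\omega)|,\qquad \Gamma_c=\frac{K-c}{K+c^*}.
$$

The minimum exists because the supremum tends to $1$ as $c$ leaves compact subsets of the half-plane. For any other $K$, set $g(K)=1$. Let

$$
N(x)=\frac{1+x^2}{1-x^2},\qquad N(1)=\infty .
$$

In this notation, (4) is equivalent to $\int_0^T|p|\,dt\le N(q)\int_0^Tp\,dt$.

**Theorem 3.7.** *Let $0<q<1$, and let $K$ be nonconstant.*

*(a) If $N(g(K))\le N(q)$, then (12) is loss-independent. For real first-order $K$, this condition is also necessary.*

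*(b) If (12) is loss-independent, then $N(g(K))\le\frac{\pi}{\sqrt3}N(q)$.*

*(c) No constant smaller than $\pi/\sqrt3$ makes (b) true for all $K$ and $q$.*

The proof of (c) needs a geometric inequality. For equal radii, the mean area below is classical [13].

**Lemma 3.8.** *Let three points be independent and uniform on concentric circles of radii $r_1,r_2,r_3$. The mean area of their triangle satisfies*

$$
A(r_1,r_2,r_3)\le\frac{r_1^2+r_2^2+r_3^2}{2\pi}.
$$

*Proof.* First let $r_1\ge r_2>0$, with $r_3$ arbitrary. Let $d$ be the distance from the center to the line through the first two points, and put $\ell_k=\sqrt{r_k^2-d^2}$. The angle between these points is uniform on $[0,\pi]$. This interval is covered once by the two branches

$$
\vartheta=\arccos(d/r_1)\pm\arccos(d/r_2),\qquad 0<d<r_2 .
$$

On these branches, the side has length $\ell_1\pm\ell_2$, and the derivative of $\vartheta$ with respect to $d$ has modulus $(\ell_1\pm\ell_2)/(\ell_1\ell_2)$.

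The height of the triangle is $|d-X|$, where $X=r_3\cos U$ and $U$ is an independent uniform angle. By symmetry, $\mathbb E|d-X|=\mathbb E\max(d,|X|)$. Adding the branches gives

$$
\pi A=\mathbb E\,\varphi(|X|),\qquad \varphi(x)=\int_0^{r_2}\Big(\frac{\ell_1}{\ell_2}+\frac{\ell_2}{\ell_1}\Big)\max(d,x)\,\mathrm{d}d .
$$

If $r_1=r_2$, then $\varphi(x)\le r_2^2+x^2$ for all $x\ge0$. Since $\mathbb EX^2=r_3^2/2$, the lemma holds whenever two radii are equal.

In general, order the radii as $r_1\ge r_2\ge r_3$; the case $r_2=0$ is trivial. For $x\le r_2$ we have $\varphi'(x)\ge2x$, because $\ell_1/\ell_2+\ell_2/\ell_1\ge2$. Hence $\pi A-r_3^2/2=\mathbb E[\varphi(|X|)-X^2]$ is nondecreasing in $r_3\in[0,r_2]$. At $r_3=r_2$ it is at most $(r_1^2+r_2^2)/2$, by the case already proved. ∎

*Proof of Theorem 3.7.* By linearity we take $\bar w=0$, so that $p=\operatorname{Re}(w^*Kw)$. Condition (4) says that $\int_0^T\rho p\,dt\ge0$ for every measurable $\rho$ with values in $[q^2,1]$.

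*Part (a).* Take a minimizing $c$, and put $a=(K+c^*)w$ and $b=(K-c)w$. Then

$$
4\operatorname{Re}(c)\,p=|a|^2-|b|^2,\qquad b=\Gamma_ca.\tag{13}
$$

By the minimum principle, $\operatorname{Re}K>0$ in the closed right half-plane, so $\Gamma_c$ is stable. Its gain is at most $q$. Therefore $4\operatorname{Re}(c)\int_0^T\rho p\,dt\ge q^2\|a\|_T^2-\|b\|_T^2\ge0$.

Conversely, let (12) be loss-independent. Apply Theorem 3.5 with $R=0$ and $r=\max(\operatorname{Re}K(\infty),0)$. By (10), $K$ is stable, and $r>0$ because $K$ is nonconstant. By (9) applied to sinusoids,

$$
\sup_\omega|\Gamma_{K(\infty)}(j\omega)|\le\frac{2q}{1+q^2}<1.\tag{14}
$$

In particular, $g(K)<1$.

If $K$ is real and of first order, put $K_0=K(0)$, $K_\infty=K(\infty)$ and $c=\sqrt{K_0K_\infty}$. Then $|\Gamma_c(j\omega)|$ has the constant value

$$
g_1=\frac{|\sqrt{K_0}-\sqrt{K_\infty}|}{\sqrt{K_0}+\sqrt{K_\infty}}.
$$

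At $\omega=0$, (14) reads $2g_1/(1+g_1^2)\le2q/(1+q^2)$. Hence $g(K)\le g_1\le q$.

*Part (b).* Take $\omega_1\ne\omega_2$ and put $K_k=K(j\omega_k)$. Let $w=\sum_{k=1}^2(\operatorname{Re}K_k)^{-1/2}e^{j\omega_kt}$ for $t\ge1$. Up to an exponentially decaying term,

$$
p=2+2P\cos\big((\omega_2-\omega_1)t+\phi\big),\qquad P=\frac{|K_1^*+K_2|}{2\sqrt{\operatorname{Re}K_1\operatorname{Re}K_2}},
$$

for some phase $\phi$. Choose $\rho=q^2$ where the cosine is positive, and $\rho=1$ elsewhere. The time average of $\rho p$ is $1+q^2-2(1-q^2)P/\pi$, and it must be nonnegative. Writing $\Gamma_k=\Gamma_c(j\omega_k)$ for any $c$, we obtain

$$
P=\frac{|1-\Gamma_1^*\Gamma_2|}{\sqrt{(1-|\Gamma_1|^2)(1-|\Gamma_2|^2)}}\le\frac\pi2N(q).\tag{15}
$$

By continuity, one of the frequencies may be infinite.

The next step is the planar case of the hyperbolic Jung theorem [14]. Take a minimizing $c$, and consider the values of $\Gamma_c$ on $j\mathbb R\cup\{\infty\}$ that have modulus $g=g(K)>0$. Suppose that they all lie in a half-plane $\operatorname{Re}(\nu^*\Gamma)>0$. The disc automorphism $\Gamma\mapsto(\Gamma-s\nu)/(1-s\nu^*\Gamma)$ changes $|\Gamma|^2$ at the rate $-2(1-|\Gamma|^2)\operatorname{Re}(\nu^*\Gamma)$ at $s=0$. For small $s>0$ it therefore lowers the peak modulus. Up to a rotation it is a change of $c$, which contradicts minimality.

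Thus $0$ lies in the convex hull of these values, and two of them subtend an angle of at least $2\pi/3$. For this pair,

$$
|1-\Gamma_1^*\Gamma_2|^2\ge1+g^2+g^4\ge\tfrac34(1+g^2)^2 .
$$

Substitution in (15) proves (b).

*Part (c).* Let $\zeta=e^{2\pi j/3}$, and choose rationally independent frequencies $\omega_1,\omega_2,\omega_3$. After relabeling them, there is a Möbius map $\Phi$ from the right half-plane onto the unit disc with $\Phi(j\omega_k)=\zeta^k$. For $0<g<1$, define

$$
Y(s)=\sum_{k=1}^3\frac1{s-j\omega_k},\qquad \Theta=\frac{\Phi Y}{1+Y},\qquad K_g=\frac{1+g\Theta}{1-g\Theta}.
$$

The function $Y$ is lossless positive real. Hence $\Theta$ is stable, $\Theta(j\omega_k)=\zeta^k$, $\Theta(\infty)=0$, and $|\Theta(j\omega)|<1$ at all other frequencies.

We have $g(K_g)=g$. Indeed, $c=1$ gives $\Gamma_c=g\Theta$. Any other $c$ applies a disc automorphism that sends some point $\nu$ to $0$. Choose $k$ with $\operatorname{Re}(\nu^*\zeta^k)\le0$. The image $\Gamma$ of $g\zeta^k$ then satisfies

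$$
1-|\Gamma|^2=\frac{(1-|\nu|^2)(1-g^2)}{|1-g\nu^*\zeta^k|^2}\le1-g^2 .
$$

By (13), $4p=|a|^2-g^2|\Theta a|^2$. Let $N_g$ be the supremum of $\int_0^T|p|\,dt\big/\int_0^Tp\,dt$ over all $T$ and all $a$ with $\|a\|_T=1$. Extend $a$ by zero outside $[0,T]$, and let $\|\cdot\|$ be the norm of $L^2(\mathbb R)$. Then

$$
\int_0^T4|p|\,dt\le2,\qquad \int_0^T4p\,dt\ge1-g^2\|\Theta a\|^2\ge1-g^2.\tag{16}
$$

We claim that

$$
\limsup_{g\to1}\,(1-g^2)N_g\le2\sqrt3/\pi.\tag{17}
$$

Take sequences $g_n\to1$, $T_n$ and $a_n$ that realize the upper limit, with $\|\Theta a_n\|$ convergent. If this last limit is below $1$, then (16) bounds the ratios and (17) holds.

Otherwise, Plancherel's theorem shows that the spectrum of $a_n$ concentrates at the three frequencies. More precisely, there are $\beta_n\to0$ and envelopes $A_{k,n}$, band-limited to $[-\beta_n,\beta_n]$, such that $\sum_k\|A_{k,n}\|^2\le1$ and, in $L^2(\mathbb R)$,

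$$
a_n=\sum_kA_{k,n}e^{j\omega_kt}+o(1),\qquad g_n\Theta a_n=\sum_k\zeta^kA_{k,n}e^{j\omega_kt}+o(1).
$$

For $z\in\mathbb C^3$, define $\Psi(z)=\big||\sum_kz_k|^2-|\sum_k\zeta^kz_k|^2\big|$. It satisfies $|\Psi(z)-\Psi(z')|\le3(|z|+|z'|)|z-z'|$. Band limitation gives $\|A_{k,n}(\cdot+s)-A_{k,n}\|\le\beta_n|s|$. Shift time by $s$ and average over $s\in[0,S]$. For each fixed $S$, this yields

$$
\int_0^{T_n}4|p|\,dt\le\int_{\mathbb R}\frac1S\int_0^S\Psi\Big(\big(A_{k,n}(t)e^{j\omega_k(t+s)}\big)_k\Big)\,ds\,dt+o(1).\tag{18}
$$

By the Kronecker–Weyl theorem, the average of $\Psi((z_ke^{j\omega_ks})_k)$ over $[0,S]$ tends to the mean of $\Psi$ over three independent uniform phases. The convergence is uniform on $|z|=1$ by equicontinuity, and $\Psi$ is homogeneous of degree two.

With $u_k=\zeta^{-k}z_k$ and cyclic indices, expansion gives

$$
\Psi(z)=2\sqrt3\,\Big|\operatorname{Im}\sum_ku_k^*u_{k+1}\Big|=4\sqrt3\,\operatorname{Area}(u_1,u_2,u_3).
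$$

By Lemma 3.8, the mean over phases is at most $(2\sqrt3/\pi)|z|^2$. Let $n\to\infty$ and then $S\to\infty$ in (18). Together with (16), this proves (17).

Finally, choose $q\in(0,1)$ with $N(q)=N_g+1$. Then $K_g$ satisfies (4), while (17) gives $\liminf_{g\to1}N(g)/N(q)\ge\pi/\sqrt3$. ∎

**Remark 4.** By part (a), a stable real first-order law with $K(\infty)>0$ is loss-independent exactly when

$$
\epsilon^2\le K(0)/K(\infty)\le\epsilon^{-2}.
$$

For a $\pm10\%$ window, the steady-state and transient virtual resistances may thus differ by a factor of at most $100$. At the upper limit, the dynamic gain tends to $(\epsilon^{-2}-1)K(\infty)$ as $T\to\infty$. The constant in (10) is therefore optimal.

## IV. Examples

### A. A Saturated Law With No Gain Condition

Let $\Pi$ be the projection onto a compact convex set of feasible modulations that contains $0$. Consider

$$
m=\Pi\big(\mu e^{j\theta_{\rm ref}(t)}-r\,i/v\big),\qquad r>0.\tag{19}
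$$

This is a voltage source behind a virtual resistance. Like HAC, it needs an angle reference, which we take to be smooth. Projections are monotone, so (19) has the form (6).

Connect finitely many such inverters through an AC network of series RL lines and shunt RC buses. Let all circuit parameters and losses be positive. The AC buses may carry locally Lipschitz monotone static loads and bounded continuous current injections. Let the DC terminals be joined by conductances and fed by bounded, continuous, nonnegative currents.

**Corollary 4.1.** *In this network, every solution with positive initial DC voltages exists for all time and keeps those voltages positive. Any two such solutions satisfy*

$$
V_{\rm net}(\delta x(t))\le e^{-2\alpha t}\,V_{\rm net}(\delta x(0)),
$$

*where $V_{\rm net}$ is the total energy in the increment and $\alpha$ is the smallest of the ratios $R/L$, $G/C$ and $G_{\rm dc}/C_{\rm dc}$ in the network.*

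*Proof.* The projection inequality at $0$ gives $(\mu e^{j\theta_{\rm ref}}-rw-m)^\top m\ge0$. Hence $m^\top i\le v\mu^2/(4r)$. While all DC voltages are positive, each therefore obeys $\dot v\ge-c_1v$ for a constant $c_1$.

The bridges conserve power, so the stored energy $E$ obeys $\dot E\le c_2\sqrt E$. Thus no solution escapes or reaches $v=0$ in finite time.

Now add (2) over the inverters, together with the incremental energy balances of the lines and buses. The interconnection terms cancel, and $p\ge0$. This gives $\dot V_{\rm net}\le-2\alpha V_{\rm net}$. ∎

No current bound is needed, and the references need not solve the power flow equations.

### B. Instability Caused by DC Ripple

Work in a frame rotating at $\omega_0$, and take the high-pass virtual resistance with decoupling

$$
K(s)=r\,\frac{s+\beta\omega_b}{s+\omega_b}-j\omega_0L,\qquad r,\omega_b>0,\quad 0\le\beta<1 .
$$

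Since $K$ is positive real, (2) shows that the linearized inverter is passive at every equilibrium with $v>0$.

Connect ideal voltage sources to both ports. The difference of two solutions then obeys

$$
L\,\frac{d\,\delta i}{dt}=-(R+r)\,\delta i+rv\,\delta z,\qquad \frac{d\,\delta z}{dt}=\omega_b\Big(\frac{(1-\beta)\,\delta i}{v}-\delta z\Big).
$$

Let $v$ be a symmetric square wave of period $\tau$ with levels $v_0(1\pm\epsilon)$, where $\epsilon<1$. The monodromy matrix is $I+\tau A_{\rm av}+O(\tau^2)$, where the averaged matrix satisfies

$$
\det A_{\rm av}=\frac{\omega_b}{L}\Big(R+r-\frac{(1-\beta)r}{1-\epsilon^2}\Big).
$$

This determinant is negative exactly when

$$
R+\beta r<\epsilon^2(R+r).\tag{20}
$$

In that case the system is exponentially unstable for all small $\tau$. The instability persists if the square wave is slightly reduced and smoothed.

Condition (20) is precisely the failure of (9) at zero frequency. In this example, the bound of Theorem 3.5 therefore marks an actual instability. For the filter resistance $R=0.05/30$ p.u. of [1], with $r=0.2$ p.u. and $\beta=0$, sufficiently fast ripple is destabilizing once $\epsilon>1/11$.

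## V. Conclusion

This paper classified the modulation laws for which the averaged two-level inverter is incrementally passive regardless of its losses. They act only on the ratio of AC current to DC voltage, and the width of the DC voltage window limits their memory. The limit was determined sharply for smooth state-space laws and converted into a frequency-domain test, with optimal constants, for balanced linear laws.

The necessity proofs allow arbitrarily fast signals, and those for positive losses assume no AC shunt conductance. They bound, but do not classify, the laws that are passive at fixed positive losses. That classification remains open, as do the effects of slew-rate limits and modulation delay.
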